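# MINTY VARIATIONAL INEQUALITIES AND UNIVERSAL DYNAMICS OF LINEAR PROJECTED SYSTEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Crespi and Rocca [9] proved that no trajectory of a projected differential inclusion moves away from a solution of the strong Minty variational inequality, and that a strict solution attracts all trajectories. We study what can happen when the solution is not strict, for linear operators on closed convex cones.

For every $m$ we give a single linear operator with the following property. Each smooth flow on a compact $m$-manifold is, up to a constant rescaling of time, the exact limiting dynamics of this operator on a suitable cone whose vertex is a Minty solution. On cones of positive semidefinite matrices, linear operators with a Minty solution reproduce every polynomial differential equation, up to a positive change of time. As an application, for one fixed matrix size it is undecidable whether all trajectories of such a system converge to the Minty solution, even when it is the only equilibrium.

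*Key words and phrases:* Minty variational inequalities, projected dynamical systems, monotone trajectories, copositive operators, universality, undecidability.

*2020 Mathematics Subject Classification.* 34A60, 47J20, 37C10, 03D35.

## 1. INTRODUCTION

A variational inequality describes the equilibria of a constrained model, and the projected dynamical system of Dupuis and Nagurney [11] describes how the model adjusts out of equilibrium. The Minty Variational Inequality (for short, MVI) links the two. Extending results of Pappalardo and Passacantando [20] to set-valued operators, Crespi and Rocca [9] showed that the distance to a strong Minty solution is nonincreasing along trajectories, and tends to zero if the solution is strict. They also gave a nonlinear planar example with a non-strict solution, in which trajectories approach a circle.

For monotone operators much more is known. The flow acts by isometries on each limit set [10], and time averages of bounded trajectories converge to equilibria [4]. Conditions of Minty type are now a common substitute for monotonicity, for instance in the theory of learning in games [17]. For the static problem the substitution works well: with a Lipschitz operator and a Minty solution, approximate equilibria can be computed in polynomial time [1]. It is natural to ask how much of the dynamic theory survives.

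The test case is that of linear operators. A nonlinear operator may be any vector field tangent to the spheres around the solution, so that complicated behaviour can be put in by hand. A linear operator with a Minty solution in the relative interior of the feasible set is monotone on that set. At the vertex of a cone, however, MVI only says that the operator is copositive, which is a classical sufficient condition for stability [12].

We show that this case already contains all of smooth dynamics. Confine the saddle-focus

$$r'=-r,\qquad z'=(1+i)z,\qquad (r,z)\in\mathbb R\times\mathbb C^n,$$

to a closed convex cone whose vertex solves MVI. By choosing the cone one obtains any smooth flow on any compact manifold, up to a constant rescaling of time, with $n$ depending only on the dimension of the manifold. Every trajectory either tends to the vertex or follows the prescribed flow exactly after a finite time. On positive semidefinite cones, by choosing the linear operator one obtains any polynomial differential equation, up to a positive change of time. Finally, for linear operators on one fixed semidefinite cone, no algorithm decides whether a Minty solution attracts all trajectories. So the gap between the monotonicity theorem and the convergence theorem of [9] cannot be closed by any effectively checkable condition.

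Universality theorems of this kind go back to Smale's theorem on competing species [22]. We borrow from Tao [23] the use of the Nash embedding theorem to prescribe a flow. Our reduction of polynomial fields to norm-preserving fields of low degree is a variant of one by Torres de Lizaur [24]. In those works the equations are nonlinear, whereas here the only nonlinearity is a convex constraint.

Undecidability of stability is known for saturated linear iterations [5]. It has recently been proved for polynomial vector fields [16, 21], and [3] treats a related problem for ReLU Hawkes processes. These results do not assume a Minty solution. For unconstrained polynomial fields that assumption actually makes convergence decidable (Remark 4.4).

Section 2 collects the preliminaries. The universality theorems are proved in Section 3, and Section 4 applies them to the decision problem.

## 2. PRELIMINARIES

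Unless otherwise stated, we assume that:

i) $K$ is a closed convex cone in a finite-dimensional Euclidean space $E$;

ii) $F:E\to E$ is linear.

"Smooth" means $C^\infty$, and manifolds have no boundary. The space $\mathbb C^n$ carries the real inner product $\operatorname{Re}\sum z_j\bar z_j'$. The space $\mathbb S^n$ of real symmetric matrices carries the inner product $\operatorname{tr}(XY)$, and $\mathbb S^n_+$ is its cone of positive semidefinite matrices.

### 2.1. Differential Inclusions.

Since $K$ is a cone, its normal cone at $x\in K$ is

$$N(K,x)=\{\nu\in E:\ \langle \nu,x\rangle=0,\ \ \langle\nu,y\rangle\le0\ \ \forall y\in K\}.$$

**Definition 2.1.** A *trajectory* is a locally absolutely continuous function $x:[0,+\infty)\to K$ such that

$$(DVI(F,K))\qquad\qquad x'(t)\in-Fx(t)-N(K,x(t))\quad\text{for a.a. }t.$$

An *equilibrium* is the value of a constant trajectory.

This inclusion is equivalent to the projected dynamical system of $F$ on $K$ (see [2, 9]).

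**Theorem 2.1** ([7, Chapter III]). *Exactly one trajectory starts at each point of $K$. Any two trajectories satisfy $\|x(t)-y(t)\|\le e^{\|F\|t}\|x(0)-y(0)\|$.*

Positive multiples of trajectories are trajectories. Moreover, for a.a. $t$,

$$\frac{d}{dt}\,\frac{\|x(t)\|^2}{2}=-\langle Fx(t),x(t)\rangle. \tag{2.1}$$

### 2.2. Variational Inequalities.

**Definition 2.2.** A point $x^*\in K$ is a *Minty solution* when

$$(MVI(F,K))\qquad\qquad \langle Fy,y-x^*\rangle\ge0,\qquad\forall y\in K.$$

It is *strict* when the inequality is strict for $y\ne x^*$.

Every Minty solution is an equilibrium [9]. If the origin is a Minty solution, then by (2.1) the norm is nonincreasing along all trajectories. We need the following form of LaSalle's principle.

**Lemma 2.2.** *Let the origin solve $(MVI(F,K))$. Then all trajectories converge to the origin if and only if no trajectory has $\|x(t)\|=1$ for all $t$.*

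*Proof.* Suppose that $\|x(t)\|\to s>0$, and let $\bar x$ be a cluster point of $x(t)$. By continuous dependence, the trajectory starting at $\bar x$ has constant norm $s$, and we divide it by $s$. The converse is obvious. □

For comparison with our results, we record a consequence of the averaging argument of [4].

**Proposition 2.3.** *Let $K$ be pointed and let $F$ be monotone on $K$. Then all trajectories converge to the origin if and only if it is the only equilibrium.*

*Proof.* Necessity is clear. By monotonicity the origin is a Minty solution. Suppose that $x(t)$ is a trajectory of norm one. For $y\in K$,

$$\frac{d}{dt}\,\frac{\|x-y\|^2}{2}\le\langle Fx,y-x\rangle\le\langle Fy,y-x\rangle .$$

Hence any cluster point $\bar x$ of the averages $\frac1T\int_0^Tx(t)\,dt$ is a Minty solution, and so an equilibrium. Since $K$ is pointed, some linear functional is at least $1$ on its unit vectors. Thus $\bar x\neq0$, and Lemma 2.2 gives the result. □

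**Remark 2.4.** Let $F$ be affine, let $K$ be any closed convex set, and let a Minty solution $x^*$ lie in the relative interior of $K$. Then $F(x^*)\perp K-x^*$, and MVI says that the linear part of $F$ is positive semidefinite on the span of $K-x^*$. So $F$ is monotone on $K$. The Minty solutions in our constructions therefore have to be boundary points.

### 2.3. Two Classical Theorems.

**Theorem 2.5** (Nash [19]). *Every compact smooth Riemannian manifold of dimension $m$ has a smooth isometric embedding in $\mathbb R^{l}$, where $l=m(3m+11)/2$.*

A Turing machine is *immortal* if it runs forever from some state and some tape. The tape may contain infinitely many nonblank symbols.

**Theorem 2.6** (Hooper [15]). *No algorithm decides whether a given Turing machine is immortal.*

## 3. MINTY SOLUTIONS AND UNIVERSALITY OF TRAJECTORIES

Throughout this section, $\Sigma$ is a nonempty compact smooth submanifold of the unit sphere of $E$, and $W$ is a smooth tangent vector field on $\Sigma$. We set

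$$\Gamma=\{sp:\ s\ge0,\ p\in\Sigma\},\qquad T_p=T_p\Sigma\oplus\mathbb Rp .$$

Thus $T_p$ is the tangent space of $\Gamma$ at $sp$ for $s>0$.

**Definition 3.1.** Let $\Sigma\subseteq K$. We say that $(DVI(F,K))$ *reduces to* $(\Sigma,W)$ when:

i) the origin is a Minty solution, and $\{x\in K:\langle Fx,x\rangle=0\}=\Gamma$;

ii) $sp(t)$ is a trajectory whenever $s>0$ and $p(t)$ is an integral curve of $W$;

iii) every trajectory either converges exponentially to the origin, or coincides from some time on with a trajectory as in ii). The second alternative holds for all initial points in a neighbourhood of $\Gamma\setminus\{0\}$ in $K$.

The first lemma gives a sufficient condition for this property. It is a continuous-time instance of finite identification of an active manifold (compare [14]).

**Lemma 3.1.** *Assume i) of Definition 3.1 and put $\nu(p)=-Fp-W(p)$. Suppose that, for some $\theta>0$,*

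$$\langle\nu(p),x\rangle\le-\theta\operatorname{dist}(x,T_p),\qquad\forall p\in\Sigma,\ \forall x\in K. \tag{3.1}$$

*Then $(DVI(F,K))$ reduces to $(\Sigma,W)$.*

*Proof.* By i), $\langle\nu(p),p\rangle=0$. Together with (3.1), this gives $s\nu(p)\in N(K,sp)$. Since $sW(p)=-F(sp)-s\nu(p)$, property ii) follows.

Let $x(t)$ be a trajectory with $x(0)\ne0$. By (2.1), $\|x\|'\ge-\|F\|\,\|x\|$, so $x(t)$ never vanishes. The functions

$$d(t)=\operatorname{dist}(x(t),\Gamma),\qquad h(t)=d(t)/\|x(t)\|$$

are locally absolutely continuous. Consider a time at which $x$ and $d$ are differentiable, the inclusion holds, and $0<h<1$. Let $sp$ be a point of $\Gamma$ nearest to $x$. Then $s>0$ and $x-sp\perp T_p$, so that

$$d=\operatorname{dist}(x,T_p),\qquad s=\|x\|\sqrt{1-h^2}.$$

The function $\|x(\cdot)-sp\|^2-d(\cdot)^2$ has a minimum at the time considered. Using this fact, then $sp\in K$, and then $W(p)\in T_p$, we obtain

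$$\begin{aligned}
d\,d'&=\langle x',x-sp\rangle\le\langle-Fx,x-sp\rangle\\
&\le s\langle-Fp,x-sp\rangle+\|F\|d^2\\
&=s\langle\nu(p),x\rangle+\|F\|d^2\le-\theta sd+\|F\|d^2 .
\end{aligned}$$

Consequently

$$h'\le-\theta\sqrt{1-h^2}+2\|F\|h .$$

Choose $h_0\in(0,1)$ so that the right-hand side is at most $-\theta/2$ for $h\le h_0$.

If $h(t)<h_0$ at some time, then $h$ reaches zero in finite time. From then on, by uniqueness, the trajectory is as in ii).

Otherwise $x(t)/\|x(t)\|$ stays in the compact set of unit vectors of $K$ at distance at least $h_0$ from $\Gamma$. On that set $\langle Fx,x\rangle$ has a positive minimum, and (2.1) gives exponential decay. □

By Taylor's formula and compactness, there is $\kappa>0$ such that

$$\operatorname{dist}(q,T_p)\le\kappa\|q-p\|^2,\qquad\forall p,q\in\Sigma. \tag{3.2}$$

**Lemma 3.2.** *Suppose that $\langle e,p\rangle=1$ for some $e\in E$ and all $p\in\Sigma$. Let $A:E\to E$ be skew-symmetric, with*

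$$|\langle Ax,y\rangle|\le\frac{\|x\|\,\|y\|}{4\kappa},\qquad\forall x,y\in\operatorname{span}\Sigma. \tag{3.3}$$

*Put*

$$K=\operatorname{conv}\Gamma,\qquad Fx=\langle e,x\rangle e-x-Ax,$$

*and let $W(p)$ be the orthogonal projection of $Ap$ on $T_p\Sigma$. Then the hypotheses of Lemma 3.1 hold with $\theta=1/(4\kappa)$.*

*Proof.* The cone $K$ is closed, because it is generated by the compact convex set $\operatorname{conv}\Sigma$, which misses the origin. If $x=\sum t_jq_j$ with $t_j>0$ and $q_j\in\Sigma$, then

$$\langle Fx,x\rangle=\langle e,x\rangle^2-\|x\|^2=\frac12\sum_{j,k}t_jt_k\|q_j-q_k\|^2 .$$

This proves i).

Since $Ap\perp p$, the vector $W(p)$ is also the projection of $Ap$ on $T_p$. For $q\in\Sigma$, let $q^\perp$ be the component of $q$ orthogonal to $T_p$. It belongs to $\operatorname{span}\Sigma$. From (3.2) and (3.3) we get

$$\langle\nu(p),q\rangle=\langle p-e,q\rangle+\langle Ap,q^\perp\rangle\le-\frac12\|q-p\|^2+\frac14\|q-p\|^2\le-\frac{\operatorname{dist}(q,T_p)}{4\kappa}.$$

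The distance to a subspace is sublinear, so the inequality extends from $\Sigma$ to $K$. □

In the first main theorem the operator is fixed and only the cone varies.

**Theorem 3.3.** *For every $m\ge1$ there is $n$ such that the operator*

$$F(r,z)=\big(r,\,-(1+i)z\big),\qquad(r,z)\in\mathbb R\times\mathbb C^n,$$

*has the following property. Let $v$ be a smooth vector field on a compact smooth $m$-manifold $M$. Then there are a closed convex cone $K$ with nonempty interior, a number $\varepsilon>0$, and a smooth embedding $\Phi$ of $M$ in the unit sphere such that $(DVI(F,K))$ reduces to $(\Phi(M),\varepsilon\,\Phi_*v)$.*

*Proof.* To a smooth map $\psi:M\to\mathbb C^k$ we associate the symmetric tensor and the 1-form

$$g_\psi=\langle d\psi,d\psi\rangle,\qquad\omega_\psi=\langle i\psi,d\psi\rangle .$$

Both are sums over the components of $\psi$. A component $ae^{ih}$, with $a$ and $h$ real, contributes $a^2dh$ to $\omega_\psi$. In particular, real components contribute nothing to it.

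*Step 1: an embedding adapted to $v$.* Fix a Riemannian metric $g$ on $M$ and a Whitney embedding $(h_1,\dots,h_k)$ of $M$ in $\mathbb R^k$, with $k=2m+1$. There are smooth functions $f_j$ with $g(v,\cdot)=\sum f_j\,dh_j$. Take a constant $B$ larger than all the $|f_j|$, and let $\psi:M\to\mathbb C^{2k}$ have the components

$$\sqrt{\frac{B+f_j}{2}}\;e^{ih_j},\qquad\sqrt{\frac{B-f_j}{2}}\;e^{-ih_j}\qquad(j=1,\dots,k).$$

Then $\|\psi\|$ is constant and $\omega_\psi=g(v,\cdot)$.

For small $\delta>0$, the tensor $g-\delta^2g_\psi$ is a Riemannian metric. Embed $M$ isometrically for this metric in $\mathbb R^l$ by Theorem 2.5. Replace each coordinate $u$ of the embedding by the pair $(\rho\cos(u/\rho),\rho\sin(u/\rho))$, with $\rho>\max|u|$. This gives an embedding $\chi:M\to\mathbb R^{2l}\subseteq\mathbb C^{2l}$ of constant norm, with $g_\chi=g-\delta^2g_\psi$.

The embedding $(\delta\psi,\chi)$ has constant norm, induces the metric $g$, and has 1-form $\delta^2g(v,\cdot)$. Dividing it by its norm, we get an embedding $\Psi$ of $M$ in the unit sphere of $\mathbb C^{2k+2l}$ such that

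$$\omega_\Psi=\delta^2g_\Psi(v,\cdot). \tag{3.4}$$

*Step 2: the dynamics.* Let $n=4k+4l$. For $0<\tau\le1$, the map

$$I_\tau z=\left(\sqrt{\tfrac{1+\tau}{2}}\;z,\ \sqrt{\tfrac{1-\tau}{2}}\;\bar z\right)$$

is a real-linear isometry of $\mathbb C^{2k+2l}$ into $\mathbb C^n$, and

$$\langle iI_\tau z,I_\tau z'\rangle=\tau\langle iz,z'\rangle. \tag{3.5}$$

Put

$$\Phi=\tfrac1{\sqrt2}(1,I_\tau\Psi),\qquad\Sigma=\Phi(M),\qquad e=(\sqrt2,0),\qquad A(r,z)=(0,iz).$$

Then $\langle e,\cdot\rangle=1$ on $\Sigma$, and $Fx=\langle e,x\rangle e-x-Ax$.

Since $I_\tau$ is an isometry, (3.2) holds with a constant $\kappa\ge2$ independent of $\tau$. Choose $\tau=1/(4\kappa)$. Then (3.5) gives (3.3), so Lemma 3.2 applies to $K_0=\operatorname{conv}\Gamma$. By (3.4) and (3.5),

$$\langle A\Phi,d\Phi\rangle=\tau\delta^2\langle d\Phi(v),d\Phi\rangle .$$

This says that $W=\varepsilon\,\Phi_*v$, with $\varepsilon=\tau\delta^2$.

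*Step 3: nonempty interior.* Let $K_1=\{(r,z):\|z\|\le r/2\}$ and $K=K_0+K_1$. Both summands are closed subcones of the pointed cone $\{\|z\|\le r\}$, so $K$ is closed. We have $\langle F(r,z),(r,z)\rangle=r^2-\|z\|^2$, and a point with a nonzero summand in $K_1$ satisfies $\|z\|<r$. Hence i) of Definition 3.1 holds for $K$.

For $p\in\Sigma$, the vector $Ap-W(p)$ has first coordinate zero, is orthogonal to $p$, and has norm at most $1/\sqrt2$. Therefore $\nu(p)=(-1,\zeta)/\sqrt2$ with $\|\zeta\|\le\sqrt2$. For $x=(r,z)\in K_1$ it follows that

$$\langle\nu(p),x\rangle\le-\frac{\sqrt2-1}{2}\,r\le-\frac{\|x\|}{6}\le-\frac{\operatorname{dist}(x,T_p)}{4\kappa}.$$

By sublinearity (3.1) holds on $K$, and Lemma 3.1 completes the proof. □

**Corollary 3.4.** *In Theorem 3.3, the $\omega$-limit sets other than $\{0\}$ are exactly the sets $s\Phi(\Omega)$, where $s>0$ and $\Omega$ is an $\omega$-limit set of $v$. If $v$ has no zeros, the origin is the only equilibrium.*

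*Proof.* Both statements follow from ii) and iii) of Definition 3.1. □

For instance, a linear projected system whose only equilibrium is a Minty solution can have an Anosov flow as its limiting dynamics.

We now fix the type of the cone and let the operator vary.

**Theorem 3.5.**

a) *Let $C:\mathbb R^n\to\mathbb R^n$ be a homogeneous cubic map with $\langle C(w),w\rangle\equiv0$. There is a skew-symmetric operator $S$ on $\mathbb S^n$ such that, for all small $\varepsilon>0$, the system $(DVI(F,\mathbb S^n_+))$ with*

$$FX=(\operatorname{tr}X)I-X-\varepsilon S(X) \tag{3.6}$$

*reduces to $\Sigma=\{ww^T:\|w\|=1\}$ with the field induced by $w'=\varepsilon C(w)$.*

b) *Let $V$ be a polynomial vector field on $\mathbb R^d$ of degree at most $2\ell-1$, and let $n=(d+1)^\ell$. Define an embedding $\Phi:\mathbb R^d\to\Sigma$ by*

$$\Phi(\xi)=ww^T,\qquad w=u^{\otimes\ell},\qquad u=\frac{(1,\xi)}{\sqrt{1+\|\xi\|^2}} .$$

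*There is an operator $F$ as in a) such that $\Phi(\xi(t))$ is a trajectory for every solution of*

$$\xi'=\varepsilon\,(1+\|\xi\|^2)^{1-\ell}\,V(\xi). \tag{3.7}$$

*If $V$ has rational coefficients, $F$ can be chosen with rational coefficients.*

*Proof.* a) The entries of the Jacobian $DC(w)$ are quadratic forms in $w$. Hence there is a unique linear map $S:\mathbb S^n\to\mathbb S^n$ with

$$S(ww^T)=\tfrac12\big(DC(w)+DC(w)^T\big).$$

The coefficient of $t^2$ in the identity $\langle C(w+ty),w+ty\rangle=0$ gives

$$\langle DC(w)y,y\rangle+\langle DC(y)w,w\rangle=0 .$$

That is, $\langle S(ww^T),yy^T\rangle=-\langle S(yy^T),ww^T\rangle$. Matrices of the form $ww^T$ span $\mathbb S^n$, so $S$ is skew-symmetric.

Euler's identity gives $DC(w)w=3C(w)$, and differentiating $\langle C(w),w\rangle=0$ gives $DC(w)^Tw=-C(w)$. Thus

$$S(ww^T)\,w=C(w). \tag{3.8}$$

Apply Lemmas 3.2 and 3.1 with $e=I$ and $A=\varepsilon S$. Here $\operatorname{conv}\Gamma=\mathbb S^n_+$, and (3.3) holds for small $\varepsilon$. The tangent space of $\Sigma$ at $ww^T$ is $\{yw^T+wy^T:y\perp w\}$. The projection of $Y\in\mathbb S^n$ on it is obtained by taking for $y$ the component of $Yw$ orthogonal to $w$. By (3.8),

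$$W(ww^T)=\varepsilon\big(C(w)w^T+wC(w)^T\big),$$

which is the required field.

b) The entries of $\Phi(\xi)$ are the monomials of degree $2\ell$ in $u=(u_0,\bar u)$. Each $\xi_j=u_0^{2\ell-1}u_j/u_0^{2\ell}$ is a quotient of two of them, so $\Phi$ is an embedding. For $u\in\mathbb R^{d+1}$ put

$$H(u)=\big(0,\ u_0^{2\ell-1}V(\bar u/u_0)\big),\qquad\Omega(u)=H(u)u^T-uH(u)^T .$$

The matrix $\Omega(u)$ is skew-symmetric, and its entries are forms of degree $2\ell$. On the unit sphere, the equation $u'=\varepsilon\Omega(u)u$ reads $u'=\varepsilon(H-\langle H,u\rangle u)$. It preserves the hemisphere $u_0>0$, where in the coordinate $\xi=\bar u/u_0$ it becomes (3.7).

Every form of degree $2\ell$ in $u$ is a quadratic form in $u^{\otimes\ell}$. So there is a skew-symmetric matrix $\hat\Omega(w)$ of quadratic forms on $\mathbb R^n=(\mathbb R^{d+1})^{\otimes\ell}$ with $\hat\Omega(u^{\otimes\ell})=\Omega(u)$. Define

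$$C(w)=\sum_{j=1}^{\ell}\big(I^{\otimes(j-1)}\otimes\hat\Omega(w)\otimes I^{\otimes(\ell-j)}\big)\,w .$$

This map is cubic and satisfies $\langle C(w),w\rangle=0$. By the product rule, $w=u^{\otimes\ell}$ solves $w'=\varepsilon C(w)$ whenever $u'=\varepsilon\Omega(u)u$. Now apply a). All the steps preserve rationality if $\varepsilon$ is rational. □

**Example 3.1.** The Lorenz system is quadratic, so we may take $d=3$ and $\ell=2$. Its whole phase portrait appears in a linear projected system on $\mathbb S^{16}_+$ for which the origin is a Minty solution.

**Remark 3.6.**

i) For $\mu>0$, the origin is a strict Minty solution for $F+\mu I$, and the trajectories become $e^{-\mu t}x(t)$. They converge, in accordance with [9, Proposition 3.4], but their directions can still follow the prescribed flow.

ii) The same dynamics occur in bilinear games. Let two players choose $X$ and $Y$ in $\{X\in\mathbb S^n_+:\operatorname{tr}X\le1\}$, with losses $\langle X,FY\rangle$ and $\langle Y,FX\rangle$, where $F$ is given by (3.6). The operator of the game is $(X,Y)\mapsto(FY,FX)$. The point $(0,0)$ is a Minty solution, because

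$$\langle FY,X\rangle+\langle FX,Y\rangle=2(\operatorname{tr}X\operatorname{tr}Y-\langle X,Y\rangle)\ge0 .$$

For every trajectory $X(t)$ in $\Sigma$, the pair $(X(t),X(t))$ is a trajectory of projected gradient play.

## 4. AN APPLICATION: CONVERGENCE IS UNDECIDABLE

**Theorem 4.1.** *There are an integer $n$ and rational linear operators $F_\alpha$ on $\mathbb S^n$, depending affinely on $\alpha\in\mathbb Q^3$ and all having the same symmetric part, such that:*

i) *for every $\alpha$, the origin solves $(MVI(F_\alpha,\mathbb S^n_+))$ and is the only equilibrium;*

ii) *no algorithm decides, given $\alpha$, whether all trajectories of $(DVI(F_\alpha,\mathbb S^n_+))$ converge to the origin.*

We do not compute $n$. The proof simulates Turing machines by a polynomial flow inside a compact set. We code stacks by numbers as in [18], and use Theorem 2.6 as in [5]. The finite control is run by the alternating registers of [6], which tolerate small errors as in [13].

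A Turing-complete polynomial flow on a sphere is constructed in [8]. Here, however, we must control every orbit that stays in the compact set, and not only those with prepared initial points. The stacks tolerate no error at all. We make their updates exact by realizing them as the monodromy of a linear differential equation in the complex domain.

Put $\lambda=e^{-2\pi}<1/500$. Call $\eta\in\mathbb C$ *readable* if $|\eta-b|\le1/4$ for some $b\in\{0,1\}$, and call $b$ its *top symbol*. To *push* $b$ is to apply $\eta\mapsto b+\lambda\eta$. To *pop* $b$ is to apply the inverse map.

**Definition 4.1.** A *register machine* has finitely many states, one of them halting, and six registers $\eta_1,\dots,\eta_6\in\mathbb C$. It operates with constants $\mu_1,\dots,\mu_6\in\mathbb C$.

A step is possible when the state is not halting and all registers are readable. According to the state and the six top symbols, the machine then changes state and applies to each $\eta_j$ one of seven maps: the identity, a push, a pop, or $\eta\mapsto\eta\pm\mu_j$.

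A *run* is a sequence of consecutive steps, starting from any state and any register values. It is *sharp* if the registers always lie within $1/100$ of $\{0,1\}$.

**Lemma 4.2.** *There are a register machine $\mathcal R$, using only the constants $\mu_4$ and $\mu_6$, and an algorithm that assigns to each Turing machine $\mathcal M$ a binary word $w_0\dots w_{L-1}$, with the following property. Suppose that*

$$\Big|\mu_4-\sum_{k<L}w_k\lambda^k\Big|<\frac{\lambda^L}{100},\qquad0<|\mu_6|\le\frac1{100L}. \tag{4.1}$$

*If $\mathcal R$ has an infinite run, then $\mathcal M$ is immortal. If $\mathcal M$ is immortal, then $\mathcal R$ has an infinite sharp run.*

*Proof. Step 1: registers as stacks.* Suppose that a register is changed only by pushes and by pops of its current top symbol. Pushing $b$ onto a readable number gives a number within $1/100$ of $b$. Match pushes and pops like brackets. By induction, a matched pop removes the symbol that was pushed and restores the previous value.

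So the register shows the same top symbols as an ordinary binary stack. The initial content of that stack is the list of top symbols seen at the start and after each unmatched pop, completed by zeros if the list is finite. Conversely, an infinite stack $b_0b_1\dots$ is represented by $\sum b_k\lambda^k$, which is within $1/100$ of $b_0$.

*Step 2: two binary stacks.* Enlarge the alphabet of $\mathcal M$ to $2^k$ letters, halting on the new ones. This does not affect immortality. Code letters by blocks of $k$ bits, and keep the two halves of the tape on two stacks. A step of $\mathcal M$ is performed by a loop-free group of pushes and pops. Every pair of infinite binary words codes a tape, and from an auxiliary state the machine halts or reaches an original state in boundedly many steps.

We obtain a machine $\mathcal M'$ with two binary stacks, which is immortal if and only if $\mathcal M$ is. According to its state $q\in\{1,2,\dots\}$ and its two top symbols, $\mathcal M'$ either halts, or performs one stack operation and passes to a state $q'$.

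*Step 3: the word.* The word $w$ lists the table of $\mathcal M'$. It has one block for each state and, in each block, one entry for each pair of top symbols. An entry names the action and gives $q'$ in unary. The word closes with an end mark. All letters and separators are written in a fixed binary code of constant length.

A fixed finite automaton with access to three stacks can perform one step of $\mathcal M'$ while reading $w$ once. Stacks 1 and 2 are those of $\mathcal M'$, and the state $q$ is represented by the prefix $1^{q-1}0$ of stack 3. At the beginning of each block the automaton pops a symbol from stack 3, until it has found a $0$. In that block it executes the relevant entry, and pushes a $0$ and then $q'-1$ ones on stack 3. It then reads on to the end mark. It halts if the entry says so, or if it reaches the end mark without having found a $0$. It makes boundedly many operations for each bit of $w$.

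*Step 4: the machine $\mathcal R$.* Registers 1, 2, 3 are the stacks of the automaton, and $\mathcal R$ halts whenever the automaton does. It repeats the following cycle.

a) Reset the finite control of the automaton, push $0$ on register 5, and add $\mu_4$ to register 4.

b) Pop the top symbol $b$ of register 4. Push $b$ and then $1$ on register 5, add $\mu_6$ to register 6, and feed $b$ to the automaton. Repeat until it has read the end mark.

c) Pop the top symbol of register 5. If it is $0$, go to d). Otherwise pop the next symbol $b$ of register 5, push $b$ on register 4, subtract $\mu_6$ from register 6, and repeat c).

d) Subtract $\mu_4$ from register 4, and then pop $0$ from it, that is, divide it by $\lambda$.

Consider an infinite run. Its registers are readable, hence bounded. Since $\mu_6\ne0$, neither b) nor c) can last forever. So after an initial segment the run consists of complete cycles.

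By Step 1, in a complete cycle c) undoes the effect of b) on register 4. The whole cycle therefore divides $\eta_4$ by $\lambda$. Boundedness forces $\eta_4=0$ at the beginning of every complete cycle.

By (4.1), the successive values of $\eta_4$ in b) are then within $1/100$ of $w_0,\dots,w_{L-1},0$. So the automaton reads exactly $w$, and each cycle performs one step of $\mathcal M'$. By Step 1, $\mathcal M'$ is immortal.

Conversely, put the codes of an immortal configuration of $\mathcal M'$ in registers 1, 2, 3, put zero in the others, and start at a). The resulting run is infinite. It is sharp by the preceding estimates, since register 6 takes only the values $k\mu_6$ with $0\le k\le L$. □

**Proposition 4.3.** *There are a polynomial vector field $V$ on $\mathbb R^{31}$ and a compact set $D$, defined by finitely many non-strict polynomial inequalities, with the following properties. All coefficients are rational, $V$ has no zero in $D$, and no algorithm decides, given $\alpha\in\mathbb Q^3$, whether*

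$$D_\alpha=\{\xi\in D:(\xi_1,\xi_2,\xi_3)=\alpha\}$$

*contains a solution of $\xi'=V(\xi)$ defined for all $t\ge0$.*

*Proof. Step 1: monodromy.* For $\beta\in\mathbb C$ consider

$$\frac{dy}{dz}=\frac{iy}{z}+\frac1{z-2}+\frac{\beta}{z-3},\qquad z\in\mathbb C\setminus\{0,2,3\}. \tag{4.2}$$

Near $z=1$ its solutions are

$$y(z)=z^i\left(y(1)+\int_1^z\zeta^{-i}\Big(\frac1{\zeta-2}+\frac\beta{\zeta-3}\Big)d\zeta\right).$$

Continuation counterclockwise along the unit circle acts on $y(1)$ as an affine map with multiplier $\lambda$. Its fixed point $y_*(\beta)$ depends continuously on $\beta$. A loop in the right half-plane that winds once around $2$ and not around $3$ adds $2\pi i\,2^{-i}$ to $y(1)$. The analogous loop around $3$ adds $2\pi i\,3^{-i}\beta$. In the coordinate

$$\eta=\frac{y(1)-y_*(\beta)}{2\pi i\,2^{-i}}$$

these three loops act as

$$\eta\mapsto\lambda\eta,\qquad\eta\mapsto\eta+1,\qquad\eta\mapsto\eta+\mu,\quad\text{where }\mu=(2/3)^i\beta .$$

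Hence each of the seven maps of Definition 4.1 is the monodromy of a loop based at $1$, and the loops do not depend on $\beta$. Parametrize them as $G$-Lipschitz maps $\gamma:[-1,1]\to\mathbb C$, equal to $1$ outside $(-\frac12,\frac12)$. Fix $\rho\in(0,\frac14)$ such that they stay at distance more than $2\rho$ from the poles $0,2,3$.

For $|z-1|\le\rho$, let $\eta(z,y,\beta)$ be the coordinate of the local solution through $(z,y)$. Extend this function continuously to all $z$. Let $(z(t),y(t))$ be a $C^1$ curve such that $y'$ equals $z'$ times the right-hand side of (4.2). Homotopy invariance of analytic continuation gives two facts.

(M1) The value of $\eta$ is constant on any interval on which $|z-1|\le\rho$.

(M2) If $|z(t)-\gamma(\cos t)|\le\rho$ on $[\pi,2\pi]$, then the value of $\eta$ at $2\pi$ is exactly the image of its value at $\pi$ under the map associated with $\gamma$.

Suppose that $|\beta|\le2$ and that initially $|\eta|\le2$. During a motion as in (M2), $y(t)$ is obtained by continuation along an initial part of $\gamma$ and then along a segment of length at most $\rho$. The same holds for (M1), with the constant loop. By compactness, there is an integer $R$ such that $|z|,|y|<R$ during all such motions and their initial parts.

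*Step 2: the vector field.* Number the states of $\mathcal R$ as $0,\dots,m$, with $0$ halting. A *move* is a tuple $(q,b_1,\dots,b_6)$ with $q\ge1$ and $b_j\in\{0,1\}$. Number the moves as $k=1,\dots,J$. For the move $k$, let $q_k$ be the next state, and let $\gamma_{kj}$ be the loop of the map applied to register $j$.

The variables are

$$(\xi_1,\xi_2,\xi_3)\in\mathbb R^3,\qquad c\in\mathbb R^2,\qquad a,\sigma\in\mathbb R,\qquad z,y\in\mathbb C^6 .$$

Here $c$ is a clock, $a$ holds the state, and $\sigma$ holds the move. Put $\beta_4=\xi_1+i\xi_2$, $\beta_6=\xi_3$, and $\beta_j=0$ otherwise. Write $\eta_j=\eta(z_j,y_j,\beta_j)$ and $\mu_j=(2/3)^i\beta_j$.

For an integer $k$, let $\chi_k:\mathbb C\to[0,1]$ be continuous, equal to $1$ within distance $1/3$ of $k$, and equal to $0$ at distance at least $1/2$. Define the continuous target functions

$$\hat\sigma=\sum_{k=(q,b_1,\dots,b_6)}k\,\chi_q(a)\prod_j\chi_{b_j}(\eta_j),\qquad\hat a=\sum_kq_k\,\chi_k(\sigma),$$

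$$\hat z_j=1+\chi_{-1}(c_2)\sum_k\chi_k(\sigma)\big(\gamma_{kj}(c_1)-1\big)$$

on the compact set

$$\mathcal B=\{\|c\|=1,\ \ |a|,|\sigma|\le J+2,\ \ |z_j|,|y_j|\le R,\ \ |\beta_j|\le2\ \ \forall j\}.$$

Put $\delta=1/300$ and $Q(z)=z(z-2)(z-3)$. Choose $\Lambda$ with

$$(2J+2)e^{-2\Lambda}\le\tfrac1{40},\qquad\Lambda\ge2(G+1)/\rho .$$

Write $c_2^\pm=\max\{\pm c_2,0\}$. By the Weierstrass theorem there are polynomials $P_\sigma,P_a,U_j$ in the real coordinates, with coefficients in $\mathbb Q$ (in $\mathbb Q[i]$ for $U_j$), such that

$$|P_\sigma-\Lambda c_2^+(\hat\sigma-\sigma)|\le\delta,\qquad|P_a-\Lambda c_2^-(\hat a-a)|\le\delta\qquad\text{on }\mathcal B,$$

and

$$|Q(z_j)U_j-\Lambda(\hat z_j-z_j)|\le\delta \tag{4.3}$$

on the part of $\mathcal B$ where $z_j$ is at distance at least $\rho$ from the poles. The field $V$ is given by

$$\xi_1'=\xi_2'=\xi_3'=0,\qquad c'=(-c_2,c_1),\qquad\sigma'=P_\sigma,\qquad a'=P_a,$$

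$$z_j'=Q(z_j)U_j,\qquad y_j'=\Big(\frac{iy_j}{z_j}+\frac1{z_j-2}+\frac{\beta_j}{z_j-3}\Big)Q(z_j)U_j .$$

The denominators cancel, so $V$ is polynomial. Because of the clock, it has no zero in $\mathcal B$.

Finally, let

$$g=\max_j\ \max\Big\{\frac{|z_j-\hat z_j|}{\rho},\ \ 10c_2^+\operatorname{dist}(a,\{1,\dots,m\}),\ \ 10c_2^+\operatorname{dist}(\eta_j,\{0,1\})\Big\}.$$

Choose a rational polynomial $P$ with $|P-g|\le1/4$ on $\mathcal B$, and put $D=\mathcal B\cap\{P\le3/4\}$. Then

$$\mathcal B\cap\{g\le\tfrac12\}\subseteq D\subseteq\mathcal B\cap\{g\le1\}. \tag{4.4}$$

*Step 3: one period performs one step.* Consider a solution with $c=(\cos t,\sin t)$. Suppose that at $t=0$ all the $\eta_j$ are readable and $|a-q|\le1/4$ for a state $q\ge1$. Let $k$ be the corresponding move. The following statements hold as long as the solution remains in $\mathcal B$ and satisfies $|z_j-\hat z_j|\le\rho$ for all $j$.

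On $[0,\pi]$ we have $\hat z_j=1$, so the $\eta_j$ are constant by (M1). Also $|a-q|\le\frac14+\pi\delta<\frac13$. Hence $\hat\sigma=k$ on this interval. Since $\int_0^\pi\sin t\,dt=2$, variation of constants gives

$$|\sigma-k|\le(2J+2)e^{-2\Lambda}+2\pi\delta\le\tfrac1{20}\qquad\text{on }[\pi,2\pi].$$

Therefore $\hat a=q_k$ and $\hat z_j=\gamma_{kj}(\cos t)$ on $[\pi,2\pi]$. The same estimate now gives $|a-q_k|\le1/20$ on $[2\pi,3\pi]$. By (M2), the values $\eta_j$ at time $2\pi$ are exactly those produced by the step of $\mathcal R$.

*Step 4: a solution in $D$ gives a run.* Let a solution stay in $D$ forever. After discarding an initial segment, we may assume that $c=(\cos t,\sin t)$. On $[0,\pi]$ the $\eta_j$ are constant and $|a'|\le\delta$. The inequality $g\le1$ at $t=\pi/2$ thus gives the hypotheses of Step 3 at $t=0$. The same holds in every period, so the solution describes an infinite run of $\mathcal R$.

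*Step 5: a sharp run gives a solution in $D$.* Let $|\beta_j|\le2$ and consider an infinite sharp run. Start with $c=(1,0)$, $\sigma=0$ and $z_j=1$. Let $a$ be the initial state, and choose $y_j$ so that $\eta_j$ has the initial value of register $j$.

Suppose that one of the strict inequalities

$$|a|,|\sigma|<J+2,\qquad|z_j|,|y_j|<R,\qquad|z_j-\hat z_j|<\rho$$

fails for the first time at $t_1$. On $[0,t_1]$, Step 3 applies period by period. It shows that $a,\sigma\in[-1,J+1]$, and Step 1 gives $|z_j|,|y_j|<R$. Moreover, $\hat z_j(t)$ is $G$-Lipschitz and stays on the seven loops. So (4.3) applies, and it yields

$$|z_j-\hat z_j|\le(G+\delta)/\Lambda\le\rho/2 .$$

No inequality can therefore fail at $t_1$, and the solution stays in $\mathcal B$ forever. Whenever $c_2\ge0$, the variable $a$ is within $1/20$ of a non-halting state and each $\eta_j$ is within $1/100$ of $\{0,1\}$. Hence $g\le1/2$, and the solution stays in $D$ by (4.4).

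*Step 6: conclusion.* Given $\mathcal M$, compute the word $w$. Take $\alpha_3=1/(100L)$, and compute $\alpha_1+i\alpha_2\in\mathbb Q[i]$ at distance less than $\lambda^L/100$ from $(3/2)^i\sum w_k\lambda^k$. For $(\xi_1,\xi_2,\xi_3)=\alpha$ we have (4.1) and $|\beta_j|\le2$. By Lemma 4.2 and Steps 4 and 5, $D_\alpha$ contains a solution defined for all $t\ge0$ if and only if $\mathcal M$ is immortal. Theorem 2.6 completes the proof. □

*Proof of Theorem 4.1.* Take $V$ and $D$ from Proposition 4.3. Write $D_\alpha=\{\xi:P_j(\xi)\le0\ \forall j\}$, where the list consists of the inequalities defining $D$ and of $\pm(\xi_k-\alpha_k)\le0$ for $k=1,2,3$. Choose $\ell$ so that $2\ell-1$ is at least the degrees of $V$ and of all the $P_j$. Let $F$, $\Sigma$ and $\Phi$ be given by Theorem 3.5 b), and denote the matrix size by $n_0$.

*Step 1: linear inequalities for $\Phi(D_\alpha)$.* View $X=ww^T\in\Sigma$ as a tensor of order $2\ell$. Its full symmetry is a system of linear equations in $X$. If these hold, then $w$ is a symmetric tensor. Exchanging the first indices of the two factors also shows that $w=u\otimes w'$ for a unit vector $u$. Hence $w=\pm u^{\otimes\ell}$.

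Let $R_0$ be an integer with $\|\xi\|\le R_0$ on $D$. For $X$ as above, the conditions

$$\|u\|^{2\ell-2}\big(\|\bar u\|^2-R_0^2u_0^2\big)\le0,\qquad u_0^{2\ell}P_j(\bar u/u_0)\le0$$

involve forms of degree $2\ell$ in $u$, so they are linear inequalities in $X$. The first one excludes $u_0=0$. Writing each equation as two inequalities, we obtain rational symmetric matrices $B_1,\dots,B_k$, affine in $\alpha$, such that

$$\{X\in\Sigma:\langle B_j,X\rangle\le0\ \ \forall j\}=\Phi(D_\alpha). \tag{4.5}$$

*Step 2: dissipation outside $\Phi(D_\alpha)$.* On the cone $K'=\mathbb S^{n_0}_+\times\mathbb R^k_+$ consider

$$G_\alpha(X,s)=\Big(FX+\sum_js_jB_j,\ \ \big(s_j-\langle B_j,X\rangle\big)_{j=1}^k\Big).$$

Its quadratic form is

$$\langle G_\alpha(X,s),(X,s)\rangle=\langle FX,X\rangle+\|s\|^2 .$$

It is nonnegative on $K'$ and does not depend on $\alpha$.

By (2.1), a trajectory of norm one has $s(t)=0$ and $X(t)\in\Sigma$ for all $t$. For such a curve, the inclusion for $X$ is $(DVI(F,\mathbb S^{n_0}_+))$. The inclusion for $s_j$ reads

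$$0\in\langle B_j,X(t)\rangle+[0,+\infty).$$

By (4.5), Theorem 3.5 b) and uniqueness, the trajectories of norm one are exactly the curves $(\Phi(\xi(t)),0)$, where $\xi(t)$ solves (3.7) and stays in $D_\alpha$.

*Step 3: a single semidefinite cone.* Let $n=n_0+k$, and identify $(X,s)$ with $\operatorname{diag}(X,s_1,\dots,s_k)\in\mathbb S^n$. Let $\Pi$ be the orthogonal projection on the subspace of these matrices. It maps $\mathbb S^n_+$ onto $K'$. Define

$$F_\alpha Y=G_\alpha(\Pi Y)+Y-\Pi Y .$$

Then

$$\langle F_\alpha Y,Y\rangle=\langle G_\alpha(\Pi Y),\Pi Y\rangle+\|Y-\Pi Y\|^2 .$$

So the symmetric part of $F_\alpha$ does not depend on $\alpha$, the origin is a Minty solution, and trajectories of norm one lie in $K'$.

A matrix in the range of $\Pi$ is normal to $K'$ at $Y\in K'$ exactly when it is negative semidefinite and orthogonal to $Y$, that is, when it is normal to $\mathbb S^n_+$ at $Y$. Hence $(DVI(F_\alpha,\mathbb S^n_+))$ and $(DVI(G_\alpha,K'))$ have the same trajectories of norm one.

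None of these is constant, since $V$ has no zero in $D$. This proves i).

The factor multiplying $V$ in (3.7) is bounded between positive constants on $D$. By Lemma 2.2, all trajectories converge to the origin if and only if $D_\alpha$ contains no solution of $\xi'=V(\xi)$ defined for all $t\ge0$. Proposition 4.3 gives ii). □

**Remark 4.4.** Both the lack of monotonicity and the presence of the constraint are essential in Theorem 4.1.

i) For a monotone rational linear operator on $\mathbb S^n_+$, Proposition 2.3 reduces convergence to uniqueness of the equilibrium. This is decidable by Tarski's theorem.

ii) Let $K=\mathbb R^n$, and let $F$ be a rational polynomial map for which the origin is a Minty solution. Put $h_0(x)=\langle F(x),x\rangle$ and $h_{j+1}=\langle\nabla h_j,F\rangle$. One can compute the first $j$ such that $h_{j+1}$ lies in the ideal generated by $h_0,\dots,h_j$. The common zeros of $h_0,\dots,h_j$ are then exactly the initial points of trajectories of constant norm. By LaSalle's principle, all trajectories converge to the origin if and only if it is the only common zero. This too is decidable.
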